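\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Analysis of Batched Lipschitz Exploration\\ for Continuous Hyperparameter Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Batched Lipschitz Exploration (BLiE), due to Feng, Luo, Huang and Wang, tunes continuous hyperparameters under a Lipschitz assumption on the loss. With total budget $T$, its simple regret is $\mathcal{O}\left(T^{-1/(d_z+\beta)}\right)$, where $d_z$ is the zooming dimension and $\beta$ describes the convergence of training. This accuracy is reached in $(i)$ at most $\frac{1}{d_z+\beta}\log T$ batches with the Doubling Sequence of edge lengths; $(ii)$ $\mathcal{O}(\log\log T)$ batches with the ACE Sequence. We derive both results from one inequality and one geometric series. The proof keeps the original constant in $(i)$ and halves it in $(ii)$. It also shows that every second term of the ACE Sequence can be deleted.
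\end{abstract}

\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

\section{Introduction}

Testing a hyperparameter means training a model, which is expensive. A good tuning method should therefore discard poor candidates after little training, and should train many candidates in parallel. The BLiE algorithm of \citet{feng2023} does both. It covers the search space with cubes, tests one point of each cube in a single batch, and subdivides the cubes that look good.

The main theorem of \citet{feng2023}, their Theorem 1, bounds the simple regret of BLiE when the edge length is halved in every batch. Their Theorem 2 obtains the same rate in $\mathcal{O}(\log\log T)$ batches with the Appropriate Combined Edge-length (ACE) Sequence. The proofs use three lemmas on elimination, followed by a separate budget analysis for each theorem. The second analysis treats odd and even batches differently, solves a recursion for an exponent, splits on the parity of the last batch, and inverts an inequality with two different powers of the edge length.

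We show that one argument is enough. It has three advantages:

$\bullet$ Elimination is handled by a single inequality: the observed gap and the true gap differ by at most the elimination threshold. This takes the place of the three lemmas.

$\bullet$ The budget is handled by a single geometric series. Each dyadic scale that a batch skips multiplies the bound on its cost by $2^{d+\beta}$, so we only need to count skipped scales. The Doubling Sequence skips none, and the ACE Sequence skips at most a fixed fraction of those that remain. The parity cases, the exponent recursion and the two-term inequality all disappear.

$\bullet$ Nothing is lost. The algorithm and the assumptions are the original ones, the constants are equal or better, and no outside result is used.

\section{Related Works}

\textbf{Lipschitz Optimization:} Bounding a search cost by counting near-optimal cells at each scale is a classical method \citep{perevozchikov1990,kleinberg2008,munos2011}. It was carried over to evaluations of varying cost and accuracy by \citet{sen2018} and \citet{demontbrun2024}. Our budget estimate is of this type. The comparison of observed and true gaps is the usual principle behind action elimination \citep{evendar2006}.

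\textbf{Batched Bandits:} Grids whose logarithms approach a target geometrically are the standard source of $\log\log T$ batch bounds \citep{cesabianchi2013,perchet2016,gao2019}. The elimination scheme of BLiE and the ACE Sequence originate in the work of \citet{feng2022} on cumulative regret. In that setting, \citet{feng2026} chooses edge lengths from the data so that $d_z$ need not be known. That proof keeps the three elimination steps and measures edge lengths against a critical radius, as we do. The conclusion of our Lemma \ref{lem:gap} is the invariant used in these two papers and in \citet{feng2023}; \citet{lyu2026} call a set with this property safe.

\textbf{Our advantages:} The rates proved here are those of \citet{feng2023}, and our contribution is the shorter route to them. For the Doubling Sequence, the saving lies in the elimination step, and the series we sum is the same as theirs. The larger saving comes from Definition \ref{def:dense}, which lets that series prove the ACE bound as well.

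\section{Preliminaries: Pure Exploration with a Lipschitz Loss}

\subsection{The Model}

The arm set is $\X=[0,1]^d$. Spending budget $n$ on an arm $x$ returns a loss $\ell(x,n)$, which approximates a limit loss $\mu(x)$. Evaluations are grouped into batches, and their results are revealed when the batch ends. The total budget is $T\geq1$.

\begin{assumption}\label{ass:error}
There is $\beta>0$ such that $|\ell(x,n)-\mu(x)|\leq n^{-1/\beta}$ for every arm $x$ and budget $n\geq1$.
\end{assumption}

\begin{assumption}\label{ass:lip}
$|\mu(x)-\mu(y)|\leq L\|x-y\|_\infty$ for all $x,y\in\X$.
\end{assumption}

Fix a minimizer $x^*$ of $\mu$, and write $\mu^*=\mu(x^*)$ and $\Delta_x=\mu(x)-\mu^*$. The simple regret is the gap $\Delta_{\widetilde{x}^*}$ of the output arm $\widetilde{x}^*$.

\subsection{Zooming Dimension and the Target Level}

Let $S(r)=\{x\in\X:\Delta_x\leq r\}$. For $r=2^{-i}$ with an integer $i\geq0$, the \emph{standard cubes} of edge length $r$ are the $r^{-d}$ cells of the regular grid on $\X$. Let $N_r$ be the number of them that lie inside $S((8L+8)r)$. The zooming dimension $d_z\in[0,d]$ is the least exponent, and $C_z$ the least accompanying constant, for which
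\begin{equation}\label{eq:zoom}
N_r\leq C_z\,r^{-d_z}\qquad\text{for all }r=2^{-i}.
\end{equation}
Note that $C_z\geq N_1=1$. Logarithms are in base $2$, and we write
\[
D=d_z+\beta,\qquad h=\frac{\log T}{D}.
\]
Thus $T=2^{Dh}$, and the target accuracy is $T^{-1/D}=2^{-h}$.

\section{Algorithm}

An \emph{edge-length sequence} has the form $r_m=2^{-j_m}$, where $0=j_0<j_1<j_2<\cdots$ is a finite or infinite list of integers, called its \emph{levels}. Algorithm \ref{alg:blie} restates BLiE in terms of the region $X_m$ that survives batch $m$. Appendix \ref{app:conv} checks the minor conventions, such as the rounding of budgets, against the original description.

\begin{algorithm}[htb]
\caption{Batched Lipschitz Exploration \citep{feng2023}}
\label{alg:blie}
\begin{algorithmic}[1]
\STATE \textbf{Input.} Budget $T$; edge-length sequence $\{r_m\}$; $\beta$; $\alpha=2L+2$. Set $X_0=\X$ and $t_0=0$.
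\FOR{$m=1,2,\cdots$, as long as $r_m$ is defined}
\STATE Cut $X_{m-1}$ into standard cubes of edge length $r_m$, and call this collection $\A_m$.
\STATE Set $n_m=r_m^{-\beta}$ and $t_m=t_{m-1}+|\A_m|\,n_m$. If $t_m\geq T$, then \textbf{break}.
\STATE For each $C\in\A_m$, pick any $x_C\in C$ and observe $\ell_C=\ell(x_C,n_m)$. Let $\ell_m^{\min}=\min_{C\in\A_m}\ell_C$.
\STATE Keep the cubes with $\ell_C-\ell_m^{\min}\leq\alpha r_m$, and let $X_m$ be their union.
\ENDFOR
\STATE \textbf{Clean-up.} Share the unused budget equally among the arms $x_C$ of the cubes kept last.
\STATE \textbf{Output} the arm $\widetilde{x}^*$ among these with the smallest final loss.
\end{algorithmic}
\end{algorithm}

We denote by $M$ the number of batches completed in the loop. All that we use about the output is that $\widetilde{x}^*\in X_M$.

\section{Theoretical Results}

Assumptions \ref{ass:error} and \ref{ass:lip} are in force throughout this section.

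\subsection{Simple Regret of BLiE}

\begin{theorem}[{\citealp[Theorem 1]{feng2023}}]\label{thm:doubling}
With the Doubling Sequence $r_m=2^{-m}$, the output of BLiE satisfies
\[
\Delta_{\widetilde{x}^*}\leq c\cdot T^{-\frac{1}{d_z+\beta}},\qquad c=(8L+8)\left(\frac{C_z}{1-2^{-D}}\right)^{1/D}.
\]
Moreover, after at most $\frac{1}{d_z+\beta}\log T$ batches, every surviving arm already satisfies this bound.
\end{theorem}

The proof has two steps, one for elimination and one for the budget. The first holds for every edge-length sequence.

\begin{lemma}\label{lem:gap}
For $0\leq m\leq M$, we have $x^*\in X_m\subset S(2\alpha r_m)$.
\end{lemma}

\begin{proof}
For $m=0$, use $\Delta_x\leq L$. Let $m\geq1$ and suppose $x^*\in X_{m-1}$. For every pair $(C,x)$ with $x\in C\in\A_m$, the two assumptions give $|\ell_C-\mu(x)|\leq r_m+Lr_m=\alpha r_m/2$. The minima of $\ell_C$ and of $\mu(x)$ over these pairs, namely $\ell_m^{\min}$ and $\mu^*$, then also differ by at most $\alpha r_m/2$. Therefore
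\[
\left|\left(\ell_C-\ell_m^{\min}\right)-\Delta_x\right|\leq\alpha r_m .
\]
So $C$ is kept if $\Delta_x=0$, and is eliminated if $\Delta_x>2\alpha r_m$.
\end{proof}

The second step shows that the budget lasts until the target accuracy is reached, provided the sequence does not skip too many levels on its way to $h$.

\begin{definition}\label{def:dense}
Let $0\leq\theta<1$. An edge-length sequence is \emph{$\theta$-dense} if, for every integer $i$ with $1\leq i<h$, it has a level in the interval $[\,i,\;i+\theta(h-i)\,]$.
\end{definition}

\begin{lemma}\label{lem:budget}
If the sequence is $\theta$-dense and $p=D-\theta(d+\beta)$ is positive, then every $x\in X_M$ satisfies
\[
\Delta_x\leq(8L+8)\,K\,2^{-h},\qquad\text{where }K=\left(\frac{C_z}{1-2^{-p}}\right)^{1/p}\geq1.
\]
\end{lemma}

\begin{proof}
Let $I=j_M+1$. Lemma \ref{lem:gap} gives $\Delta_x\leq(8L+8)2^{-I}$, so we must show $2^{h-I}\leq K$, and we may assume $I<h$. By density the level $j_{M+1}$ exists, so the loop ended because $t_{M+1}\geq T$.

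Fix $1\leq m\leq M+1$ and put $i=j_{m-1}+1\leq I$. Lemma \ref{lem:gap} gives $X_{m-1}\subset S((8L+8)2^{-i})$, so by (\ref{eq:zoom}) this region consists of at most $C_z2^{d_zi}$ standard cubes of edge length $2^{-i}$. Since $j_m$ is the first level that is at least $i$, density gives $j_m-i\leq\theta(h-i)$. Hence
\begin{equation}\label{eq:cost}
|\A_m|\,n_m\;\leq\;C_z2^{d_zi}\cdot2^{d(j_m-i)}\cdot2^{\beta j_m}\;=\;C_zT\cdot2^{-D(h-i)}\cdot2^{(d+\beta)(j_m-i)}\;\leq\;C_zT\cdot2^{-p(h-i)}.
\end{equation}
Different values of $m$ give different integers $i\leq I$. Summing,
\[
T\;\leq\;t_{M+1}\;\leq\;C_zT\sum_{i\leq I}2^{-p(h-i)}\;=\;T\cdot K^p\,2^{-p(h-I)},
\]
which says that $2^{h-I}\leq K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:doubling}]
Every positive integer is a level, so Lemma \ref{lem:budget} applies with $\theta=0$ and $p=D$. It gives the bound on all of $X_M$, which also proves the batch count when $M\leq h$. When $M>h$, Lemma \ref{lem:gap} gives $\Delta_x\leq2\alpha2^{-\lfloor h\rfloor}\leq(8L+8)2^{-h}\leq c\,2^{-h}$ on $X_{\lfloor h\rfloor}$.
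\end{proof}

\subsection{The Better Communication Bound}

\begin{definition}[{\citealp{feng2023}}]\label{def:ace}
For $D>1$, let
\[
\eta=\frac{d+1-d_z}{d+\beta}\in(0,1),\qquad c_1=\frac{D-1}{D(d+\beta)}\log T,\qquad s_k=c_1\left(1+\eta+\cdots+\eta^{k-1}\right),\quad s_0=0.
\]
The levels of the \emph{ACE Sequence} are the distinct integers among $\lfloor s_k\rfloor$ and $\lceil s_k\rceil$, $k\geq0$.
\end{definition}

The condition $D>1$ is implicit in the original definition, since otherwise all $s_k\leq0$ and no cube is ever divided. Remark \ref{rem:floors} gives a sequence that does not need it.

\begin{theorem}[{\citealp[Theorem 2]{feng2023}}]\label{thm:ace}
With the ACE Sequence, the output of BLiE satisfies
\[
\Delta_{\widetilde{x}^*}\leq(16L+16)\,C_z\cdot T^{-\frac{1}{d_z+\beta}},
\]
and the whole run has $\mathcal{O}(\log\log T)$ batches.
\end{theorem}

\begin{proof}
Let $\theta=1-\eta=\frac{D-1}{d+\beta}$. Then $c_1=\theta h$, so $s_k=(1-\eta^k)h$. Given an integer $1\leq i<h$, take the first $k$ with $s_k\geq i$. Since $s_{k-1}<i$,
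\[
i\;\leq\;\lfloor s_k\rfloor\;\leq\;s_k\;=\;\eta s_{k-1}+\theta h\;\leq\;i+\theta(h-i).
\]
So the sequence is $\theta$-dense, and Lemma \ref{lem:budget} gives the regret bound, with $p=1$ and $K=2C_z$.

To count batches, let $k_0=\left\lceil\log\max\{h,1\}/\log(1/\eta)\right\rceil$. For $k\geq k_0$ we have $h-1\leq s_k\leq h$, so these indices together contribute at most three levels. Including the clean-up, there are at most $2k_0+4=\mathcal{O}(\log\log T)$ batches.
\end{proof}

For comparison, the original proofs give the same constant as ours in Theorem \ref{thm:doubling}, and $(32L+32)C_z$ in Theorem \ref{thm:ace}.

\begin{remark}\label{rem:floors}
Density was checked with the floors alone, so the ceilings can be deleted from the ACE Sequence without changing the bound. The particular value of $\theta$ served only to make $p=1$. For any $0<\theta<\frac{D}{d+\beta}$ we have $p>0$, and the same proof applies to the levels $\lfloor(1-(1-\theta)^k)h\rfloor$. This gives simple regret $\mathcal{O}(T^{-1/D})$ in $\mathcal{O}(\log\log T)$ batches for every $\beta>0$, including the case $D\leq1$.
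\end{remark}

\section{Conclusion}

We gave one proof of the two simple regret upper bounds for BLiE. It rests on two facts: 1. observed gaps match true gaps up to the elimination threshold; 2. when few levels are skipped, the batch costs are dominated by a geometric series. The Doubling Sequence and the ACE Sequence are the cases $p=d_z+\beta$ and $p=1$ of that series.

\begin{thebibliography}{99}

\bibitem[Cesa-Bianchi et~al.(2013)]{cesabianchi2013}
N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir.
Online learning with switching costs and other adaptive adversaries.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[de~Montbrun and Gerchinovitz(2024)]{demontbrun2024}
\'E.~de~Montbrun and S.~Gerchinovitz.
Certified multi-fidelity zeroth-order optimization.
\emph{SIAM/ASA Journal on Uncertainty Quantification}, 12(4):1135--1164, 2024.

\bibitem[Even-Dar et~al.(2006)]{evendar2006}
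E.~Even-Dar, S.~Mannor, and Y.~Mansour.
Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
\emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem[Feng(2026)]{feng2026}
Y.~Feng.
Dimension-adaptive batched Lipschitz narrowing without knowing the zooming dimension.
arXiv:2609.05214, 2026.

\bibitem[Feng et~al.(2022)]{feng2022}
Y.~Feng, Z.~Huang, and T.~Wang.
Lipschitz bandits with batched feedback.
In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2110.09722.

\bibitem[Feng et~al.(2023)]{feng2023}
Y.~Feng, W.~Luo, Y.~Huang, and T.~Wang.
A Lipschitz bandits approach for continuous hyperparameter optimization.
arXiv:2302.01539, 2023.

\bibitem[Gao et~al.(2019)]{gao2019}
Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou.
Batched multi-armed bandits problem.
In \emph{Advances in Neural Information Processing Systems}, 2019.

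\bibitem[Kleinberg et~al.(2008)]{kleinberg2008}
R.~Kleinberg, A.~Slivkins, and E.~Upfal.
Multi-armed bandits in metric spaces.
In \emph{ACM Symposium on Theory of Computing}, 2008.

\bibitem[Lyu and Huang(2026)]{lyu2026}
Z.~Lyu and Z.~Huang.
Memory--batch trade-offs in Lipschitz bandits.
arXiv:2608.07922, 2026.

\bibitem[Munos(2011)]{munos2011}
R.~Munos.
Optimistic optimization of a deterministic function without the knowledge of its smoothness.
In \emph{Advances in Neural Information Processing Systems}, pages 783--791, 2011.

\bibitem[Perchet et~al.(2016)]{perchet2016}
V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg.
Batched bandit problems.
\emph{The Annals of Statistics}, 44(2):660--681, 2016.

\bibitem[Perevozchikov(1990)]{perevozchikov1990}
A.~G. Perevozchikov.
The complexity of the computation of the global extremum in a class of multi-extremum problems.
\emph{USSR Computational Mathematics and Mathematical Physics}, 30(2):28--33, 1990.

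\bibitem[Sen et~al.(2018)]{sen2018}
R.~Sen, K.~Kandasamy, and S.~Shakkottai.
Multi-fidelity black-box optimization with hierarchical partitions.
In \emph{International Conference on Machine Learning}, pages 4538--4547, 2018.

\end{thebibliography}

\appendix

\section{Conventions in Algorithm \ref{alg:blie} and Definition \ref{def:ace}}\label{app:conv}

\textbf{Integer budgets.} As in \citet{feng2023}, we treat $r_m^{-\beta}$ as an admissible budget. If budgets must be integers, take $n_m=\lceil r_m^{-\beta}\rceil\leq2r_m^{-\beta}$. Lemma \ref{lem:gap} is unaffected and (\ref{eq:cost}) gains a factor of $2$, so all results hold with $2C_z$ in place of $C_z$.

\textbf{The first batch.} The original pseudocode tests the budget from the second batch on, while Algorithm \ref{alg:blie} also tests the first. The two differ only when $t_1\geq T$. Then $M=0$, and we let the algorithm output any arm. In this case our bounds hold on all of $X_0=\X$, so they cover both versions.

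\textbf{The batch count in Theorem \ref{thm:doubling}.} As in the original proof, this counts the batches needed to reach the stated accuracy. The run may be stopped at that point with any surviving arm as output, and continuing it preserves the bound. If $h\geq1$ and a clean-up batch must also fit within the count, end the loop after at most $\lfloor h\rfloor-1$ batches. By Lemma \ref{lem:gap}, this at most doubles $c$.

\textbf{Repeated ACE terms.} The original definition lists the exponents in the order $\lfloor s_1\rfloor,\lceil s_1\rceil,\lfloor s_2\rfloor,\lceil s_2\rceil,\dots$ and skips each term that does not reduce the edge length, which starts at $r_0=1$. Only repeated values are skipped, because $\lfloor s_k\rfloor<\lceil s_{k-1}\rceil$ forces $\lfloor s_k\rfloor=\lfloor s_{k-1}\rfloor$. The batches played therefore follow the levels of Definition \ref{def:ace} in increasing order. There are finitely many levels, and after the last one only the clean-up remains.

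\end{document}
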